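# A Short Proof of the Disjoint Decomposition Theorem for Markov Chains

Claude

*Autonomous unpublished manuscript*

The disjoint decomposition theorem of Martin and Randall states that, for any partition of the state space of a lazy reversible Markov chain, the spectral gap is at least half the product of the gap of the projection and the smallest gap of a restriction. We prove this directly from the definitions, with one application of the triangle inequality and one of the Cauchy–Schwarz inequality in the plane. No operator square roots, auxiliary chains or boundary distributions are needed. The argument applies to every reversible chain with nonnegative eigenvalues and gives the bound without the factor one half. A three-state example shows that the resulting inequality is best possible.

## 1. Introduction

A standard way to sample from a distribution $\pi$ on a large finite set $\Omega$ is to run a Markov chain that is reversible with respect to $\pi$. The number of steps required is controlled by the *spectral gap*, $\mathrm{Gap}(P)$, of the transition matrix $P$. Since the gap can seldom be computed exactly, it is useful to bound it in terms of the gaps of simpler chains.

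### 1.1. The decomposition theorem

A partition of $\Omega$ into pieces $\Omega_1,\ldots,\Omega_m$ gives two kinds of simpler chain. The *restriction* $P_{\Omega_i}$ describes motion inside the $i$th piece, and the *projection* $\overline P$ describes the stationary flow between pieces. (Both are defined in Section 2.2.) Throughout, we write

$$a=\min_{i=1,\ldots,m}\mathrm{Gap}(P_{\Omega_i}),\qquad b=\mathrm{Gap}(\overline P).$$

The main theorem of Martin and Randall [5, Theorem 3.2] asserts that if $P$ is *lazy*, *i.e.*, $P(x,x)\geqslant\frac12$ for all $x$, then

$$\mathrm{Gap}(P)\geqslant\tfrac12\,ab. \tag{1.1}$$

They used it to prove rapid mixing for chains on circuits in $\mathbb Z^d$ and on adsorbing staircase walks. Our purpose is to give a short, self-contained proof of (1.1), in the stronger form $\mathrm{Gap}(P)\geqslant ab$.

### 1.2. Outline of the proof

Laziness makes $\|f\|_P=\langle f,Pf\rangle^{1/2}$ a seminorm, and we must bound this seminorm on unit vectors $f$ of mean zero. Let $g$ be obtained by averaging $f$ over each piece, and write

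$$f=(f-ag)+ag.$$

The restrictions bound the seminorm of the first term, and the projection bounds that of the second. The two bounds add up to at most $\sqrt{1-ab}$.

### 1.3. Related work

Following a suggestion of Sokal, Martin and Randall deduce (1.1) from a theorem of Caracciolo, Pelissetto and Sokal [1] on operators of the form $Q^{1/2}PQ^{1/2}$, whose proof appears in the appendix of Madras and Randall [4]. This bounds the gap of $P^2$, and the factor $\frac12$ arises in returning to $P$. Woodard, Schmidler and Huber [8, Theorem 5.2] derive from [4] a version for general state spaces. Qin [6] places the theorem of [1] in a general framework, based on factorizing the operator and on the equality of the gaps of $J^*J$ and $JJ^*$ for a contraction $J$.

Jerrum, Son, Tetali and Vigoda [3, Theorem 1] argue from first principles. They attach a boundary distribution to each ordered pair of adjacent pieces, split the difference between the means of a function on the two pieces into three terms, and estimate the resulting sums. Their bound is $\min\{b/3,\ ab/(3\theta+b)\}$, where $\theta$ is the largest probability of leaving a piece in one step. It can be much better than (1.1) when $\theta$ is small, but it does not contain (1.1), being weaker whenever $a>\frac23$ and $b>0$. Our preliminary estimates (3.1) and (3.2) are standard, and equivalent ones are the starting point of [3].

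The closest recent results concern data augmentation chains, which draw an auxiliary variable given the state and then redraw the state given that variable. Chen, Liu and Yang [2, Proposition 2.4] prove a product bound with constant $1$ for proximal samplers on mixtures. Qin [7, Corollary 14] extends this to all data augmentation chains, and obtains $ab/(1+2a)$ for general positive semi-definite chains. A lazy chain can be put in data augmentation form: from $x$, draw $y$ according to $2P-I$, record the set $\{x,y\}$, and move to a uniformly chosen element of it. The constant $1$ for lazy chains can therefore also be deduced from that work, and we claim no priority for it. As carried out in [7, Appendix C.5], that argument replaces the original chain, the restrictions and the projection by conjugate chains on the auxiliary space, and uses the fact that each of these three replacements preserves the gap.

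Our contribution is the splitting in Section 1.2. It removes the need to factorize $P$, to transfer gaps between conjugate operators, or to examine the boundaries of the pieces. The only chains in the proof are those in the statement.

## 2. Spectral machinery

### 2.1. The spectral gap

Let $K$ be a transition matrix on a finite set, reversible with respect to a positive distribution $\mu$. Then $K$ is self-adjoint for the inner product $\langle u,v\rangle_\mu=\sum_x\mu(x)u(x)v(x)$. List its eigenvalues as $1=\lambda_0\geqslant|\lambda_1|\geqslant|\lambda_2|\geqslant\cdots$, where $\lambda_0$ belongs to the constant function. As in [5], we set $\mathrm{Gap}(K)=1-|\lambda_1|\in[0,1]$. We do not require irreducibility, and we give a one-state chain gap $1$.

By the spectral theorem,

$$\langle u,Ku\rangle_\mu\leqslant(1-\mathrm{Gap}(K))\,\|u\|_\mu^2\qquad\text{whenever $u$ has mean zero.} \tag{2.1}$$

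If $\lambda_1\geqslant0$, then equality holds for a corresponding eigenvector. For arbitrary $u$ we have

$$\|u\|_\mu^2-\langle u,Ku\rangle_\mu=\frac12\sum_{x,y}\mu(x)K(x,y)\bigl(u(x)-u(y)\bigr)^2\geqslant\mathrm{Gap}(K)\,\mathrm{Var}_\mu(u). \tag{2.2}$$

The identity follows by expanding the square, and the inequality is (2.1) applied to $u$ minus its mean.

**Remark.** If $K$ is lazy, then $2K-I$ is a transition matrix, so its eigenvalues are at least $-1$. Hence a lazy reversible chain has nonnegative eigenvalues.

### 2.2. The restrictions and the projection

Let $P$ be reversible with respect to a positive distribution $\pi$ on a finite set $\Omega$ with at least two elements. Let $\Omega_1,\ldots,\Omega_m$ be a partition of $\Omega$ into nonempty sets.

The restriction $P_{\Omega_i}$ is the chain on $\Omega_i$ with $P_{\Omega_i}(x,y)=P(x,y)$ for $x\neq y$, the remaining probability being assigned to self-loops. It is reversible with respect to $\pi_i(x)=\pi(x)/\pi(\Omega_i)$. The projection is the chain on $\{1,\ldots,m\}$ given by

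$$\overline P(i,j)=\frac1{\pi(\Omega_i)}\sum_{x\in\Omega_i,\ y\in\Omega_j}\pi(x)P(x,y).$$

It is reversible with respect to the weights $\pi(\Omega_i)$.

Unless otherwise indicated, means, norms and inner products are taken with respect to $\pi$. For a function $u$ on $\Omega$, let $\bar u$ be the function whose value throughout $\Omega_i$ is the $\pi_i$-mean of $u$. Then $\bar u$ has the same mean as $u$. Since $u-\bar u$ has mean zero on each piece, it is orthogonal to $\bar u$, and so

$$\|u\|^2=\|\bar u\|^2+\|u-\bar u\|^2. \tag{2.3}$$

## 3. A direct proof of disjoint decomposition

By the remark in Section 2.1, the following theorem contains (1.1).

**Theorem 3.1.** *In the setting of Section 2.2, suppose that the eigenvalues of $P$ are nonnegative. Then*

$$\mathrm{Gap}(P)\geqslant\mathrm{Gap}(\overline P)\min_{i=1,\ldots,m}\mathrm{Gap}(P_{\Omega_i}).$$

**Proof.** The symmetric form $\langle u,Pv\rangle$ is positive semi-definite, so $\|u\|_P=\langle u,Pu\rangle^{1/2}$ is a seminorm. We first record what the gaps $a$ and $b$ say about it.

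In the sum in (2.2) for $P$, discard the terms with $x$ and $y$ in different pieces. Applying (2.2) to each restriction then gives

$$\|u\|^2-\|u\|_P^2\geqslant\sum_i\pi(\Omega_i)\,a\,\mathrm{Var}_{\pi_i}(u)=a\|u-\bar u\|^2.$$

By (2.3), this says that every $u$ satisfies

$$\|u\|_P^2\leqslant\|\bar u\|^2+(1-a)\|u-\bar u\|^2. \tag{3.1}$$

If $g$ has mean zero and takes a constant value $g_i$ on each $\Omega_i$, then (2.1) for the projection gives

$$\|g\|_P^2=\sum_{i,j}\pi(\Omega_i)\overline P(i,j)\,g_ig_j\leqslant(1-b)\|g\|^2. \tag{3.2}$$

Now let $f$ have mean zero and $\|f\|=1$. Put $g=\bar f$ and $s=\|g\|^2$, so that $\|f-g\|^2=1-s$. For $u=f-ag$ we have $\bar u=(1-a)g$ and $u-\bar u=f-g$, so (3.1) becomes

$$\|f-ag\|_P^2\leqslant(1-a)^2s+(1-a)(1-s)=(1-a)(1-as). \tag{3.3}$$

Using the triangle inequality, then (3.3) and (3.2), and finally the Cauchy–Schwarz inequality in $\mathbb R^2$, we find

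$$\begin{aligned}
\|f\|_P&\leqslant\|f-ag\|_P+a\|g\|_P\\
&\leqslant\sqrt{1-a}\,\sqrt{1-as}+\sqrt{a(1-b)}\,\sqrt{as}\\
&\leqslant\sqrt{(1-a)+a(1-b)}\,\sqrt{(1-as)+as}\;=\;\sqrt{1-ab}.
\end{aligned}$$

Choosing $f$ to attain equality in (2.1) gives $1-\mathrm{Gap}(P)\leqslant1-ab$. □

**Remark.** With the orthogonal splitting $f=(f-g)+g$, the last display would be the familiar proof that the norm of a positive semi-definite block matrix is at most the sum of the norms of its diagonal blocks. That yields only $\mathrm{Gap}(P)\geqslant a+b-1$, which is useless for small gaps. The point of subtracting just $ag$ is that this is already enough to give both terms in (3.3) the factor $1-a$.

The theorem also yields a bound for chains with negative eigenvalues. Let $\mathrm{Gap}_+(K)$ be one minus the second largest eigenvalue of $K$, without absolute values, again taken to be $1$ for a one-state chain.

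**Corollary 3.2.** *For every reversible $P$ as in Section 2.2,*

$$\mathrm{Gap}_+(P)\geqslant\frac12\,\mathrm{Gap}_+(\overline P)\min_{i=1,\ldots,m}\mathrm{Gap}_+(P_{\Omega_i}).$$

**Proof.** The lazy chain $\frac12(I+P)$ has projection $\frac12(I+\overline P)$ and restrictions $\frac12(I+P_{\Omega_i})$. For any reversible $K$ we have $\mathrm{Gap}(\frac12(I+K))\geqslant\frac12\mathrm{Gap}_+(K)$, with equality when $K$ has at least two states. Apply Theorem 3.1 to $\frac12(I+P)$ and multiply by $2$. □

## 4. A three-state example

We finish by showing that Theorem 3.1 cannot be improved using $a$ and $b$ alone.

**Theorem 4.1.** *For all $a,b\in(0,1)$ there are a reversible chain $P$ with nonnegative eigenvalues and a partition of its state space such that the smallest gap of a restriction is $a$, the gap of the projection is $b$, and $\mathrm{Gap}(P)=ab$. When $ab=\frac12$, the chain may be taken to be lazy.*

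**Proof.** Take $\Omega_1=\{1,2\}$, $\Omega_2=\{3\}$ and

$$P=\begin{pmatrix}1-ab&ab&0\\ a(1-b)&ab&1-a\\ 0&ab&1-ab\end{pmatrix}.$$

This chain is reversible with respect to $\pi=(a(1-b),\,ab,\,1-a)$, and it is lazy when $ab=\frac12$. The vector $(1-a,\,0,\,-a(1-b))^{\mathsf T}$ is an eigenvector with eigenvalue $1-ab$. Since the trace is $2-ab$, the eigenvalues are $1$, $1-ab$ and $0$.

A two-state chain with off-diagonal entries $p$ and $q$, where $p+q\leqslant1$, has gap $p+q$. For $P_{\Omega_1}$ these entries are $ab$ and $a(1-b)$, so its gap is $a$, while $P_{\Omega_2}$ has gap $1$. For $\overline P$ they are $b(1-a)$ and $ab$, so its gap is $b$. □

## 5. Conclusions

The disjoint decomposition theorem, with its optimal constant, follows from the triangle inequality for the seminorm defined by the chain. Theorem 3.1 may be substituted wherever (1.1) is used. In particular, it doubles the lower bound in the Metropolis form of the theorem [5, Corollary 3.3].

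The argument depends on the orthogonality in (2.3), and hence on the pieces being disjoint. It does not address the overlapping covers of [4] or the mixtures of [2, 7]. Nor does it replace the method of [3] when escape probabilities are small or when a log-Sobolev constant is wanted. It would be interesting to know whether the log-Sobolev bound has a proof of comparable length.
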